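# CONVEX FUNCTIONS WITH CONVEX QUASICONJUGATES

Claude

*Autonomous unpublished manuscript*

We ask when a nonnegative lower semicontinuous convex function vanishing at zero can be made convex together with its Rubinov–Şimşek conjugate by changing its level sets by a bounded factor. In terms of lower and upper growth exponents $p\leqslant r$, this is always possible if and only if $\arcsin p^{-1/2}-\arcsin r^{-1/2}\leqslant\pi/4$, and then the factor $\sqrt2$ suffices in every locally convex space. For an individual even function a similar angle decides the question, except when it equals $\pi/4$, where both answers occur.

**1.** Throughout, $X$ is a real Hausdorff locally convex space and its dual $X'$ carries the weak\* topology. As in [9], $Q(X)$ consists of the lower semicontinuous quasiconvex functions $q:X\to[0,+\infty]$ with $q(0)=0$. We write $S_c(q)=\{q\leqslant c\}$ and $T_c(q)=\{q<c\}$. Rubinov and Şimşek study the conjugate

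$$q^*(\ell)=\sup\{1/q(x):\ell(x)>1\},\qquad \sup\emptyset=0.$$

They show that $q^*\in Q(X')$ and $S_{1/c}(q^*)=T_c(q)^\circ$. The problem of maximising $f$ on $T_c(g)$ then has a dual, in which $g^*$ is maximised on a level set of $f^*$.

Convex data in the primal problem need not give convex data in the dual. Our aim is to find out when a bounded change of the level sets makes a function and its conjugate convex *at the same time*. There is a sharp threshold. For example, such a change exists for $\max(|x_1|^r,|x_2|)$ if $1\leqslant r\leqslant2$, but not if $r>2$. It exists for the square of every convex function in $Q(X)$. The general statements are Theorems 5.2 and 5.3.

The closest earlier results treat the two convexity requirements separately. For convex $q\in Q(R^n)$, the polarity transform $q^\circ$ of Artstein-Avidan and Milman [1] is convex. Milman and Rotem [8, Proposition 11] proved that

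$$S_{1/c}(q)^\circ\subset S_c(q^\circ)\subset 2S_{1/c}(q)^\circ ,$$

and Artstein-Avidan and Slomka [2, Proposition 2] determined when the first inclusion is always an equality. Thus a bounded change always makes $q^*$ convex, but it may destroy the convexity of $q$. Our problem resembles Asplund's [3] of combining a property of a norm with a property of the dual norm. Here the combination is not always possible.

**2.** For a closed convex set $K\ni0$, let $\|x\|_K$ denote its gauge and $h_K(\ell)$ its support function. Both may take the value $+\infty$.

We use two elementary facts about a concave function $k:(0,+\infty)\to[0,+\infty]$. First, $c\,k(1/c)$ is also concave. Second, either $k\equiv+\infty$, or $k$ is finite, continuous, nondecreasing and an infimum of functions $u+vc$ with $u,v\geqslant0$.

DEFINITION 2.1: A function $f\in Q(X)$ is **doubly convex** if $f$ and $f^*$ are convex. For $\lambda\geqslant1$, it is **$\lambda$-equivalent** to $q\in Q(X)$ if $q(x/\lambda)\leqslant f(x)\leqslant q(\lambda x)$ for all $x$, that is, if

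$$\lambda^{-1}S_c(q)\subset S_c(f)\subset\lambda S_c(q)\qquad(c>0).$$

The functions are **equivalent** if this holds for some $\lambda$.

Part (i) of the next proposition goes back to Fenchel [4]. Part (ii) is a form of the known link between the curvature of a function along rays and the curvature of its dual; see Martínez-Legaz and Quah [7] for utility functions.

PROPOSITION 2.2. *Let $f\in Q(X)$.*

*(i) $f$ is convex if and only if $h_{S_c(f)}(\ell)$ is concave in $c>0$ for every $\ell$.*

*(ii) $f^*$ is convex if and only if $c\|x\|_{S_c(f)}$ is concave in $c>0$ for every $x$.*

*(iii) Every family of closed convex sets $M_c\ni0$, $c>0$, with these two concavity properties is the family of level sets of a doubly convex function.*

PROOF: (i) Convexity of $f$ means that $\lambda S_c(f)+(1-\lambda)S_{c'}(f)\subset S_{\lambda c+(1-\lambda)c'}(f)$ for $c,c'>0$ and $0<\lambda<1$. By separation, this is the stated concavity.

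(ii) The support function of $S_{1/c}(f^*)$ is the gauge of $\operatorname{cl}T_c(f)$. By (i), $f^*$ is convex exactly when this gauge is concave in $1/c$ at each $x$. We have $\operatorname{cl}T_c(f)\subset S_c(f)\subset \operatorname{cl}T_{c'}(f)$ for $c<c'$. So the gauges of $\operatorname{cl}T_c(f)$ and $S_c(f)$ at $x$ coincide as soon as either is continuous in $c$ or identically infinite. Concavity of either in $1/c$ ensures this.

(iii) The sets $M_c$ increase, and $\|x\|_{M_c}$ is continuous in $c$ or identically infinite. Hence $f(x)=\inf\{c:x\in M_c\}$ satisfies $S_c(f)=\bigcap_{c'>c}M_{c'}=M_c$. Now apply (i) and (ii). ∎

By (ii), the restriction of a doubly convex function to a subspace is doubly convex.

LEMMA 2.3. *Let $f$ be doubly convex and $M_t=S_{e^t}(f)$. Suppose that $\ell(x)=\|x\|_{M_t}=h_{M_t}(\ell)=1$. Then there is $m\in[0,1]$ such that, for all real $\tau$,*

$$h_{M_{t+\tau}}(\ell)\leqslant1-m+me^{\tau},\qquad \|x\|_{M_{t+\tau}}\leqslant1-m+me^{-\tau}.$$

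*The left sides are differentiable at $\tau=0$, with derivatives $m$ and $-m$.*

PROOF: The left sides are concave in $e^\tau$ and $e^{-\tau}$ respectively. Supporting lines give the two bounds with constants $m,m'\in[0,1]$. The product of the left sides is at least $\ell(x)=1$. So the product of the bounds has a minimum at $\tau=0$, whence $m=m'$. Each left side lies between its own bound and the reciprocal of the other bound, which gives the derivatives. ∎

The following consequence explains why the level sets must be allowed to change.

COROLLARY 2.4. *Let $f\in Q(R^n)$, $n\geqslant2$, be doubly convex. If the sets $S_c(f)$, for $c$ in an open interval, are polytopes with $0$ in the interior, then they are dilates of one another.*

PROOF: The number $m$ in Lemma 2.3 is determined by $x$ alone and also by $\ell$ alone. So it is constant on each facet. Any two facets are joined by a chain of intersecting facets. Therefore the derivative of $\log\|x\|_{M_t}$ in $t$ does not depend on $x\neq0$. ∎

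**3.** We now construct doubly convex functions. We take a concave majorant in the level parameter, and then a convex envelope in the level and the point together. The idea that a convex envelope retains a one-sided second order bound is known from regularity theory; see Kirchheim and Kristensen [6].

LEMMA 3.1. *Let $K_s\ni0$, $s>0$, be closed convex sets with $K_s\subset K_{s'}\subset\sqrt{s'/s}\,K_s$ for $s<s'$. Then there are closed convex sets $L_s$ with*

$$2^{-1/2}K_s\subset L_s\subset2^{1/2}K_s$$

*such that $h_{L_s}(\ell)^2$ is concave in $s$ and $\|x\|_{L_s}^2$ is concave in $1/s$, for all $\ell$ and $x$.*

PROOF: Put $G(s,x)=\|x\|_{K_s}^2$. The hypothesis gives

$$G(s',x)\leqslant(1+s/s')\,G(s,x)\qquad(s,s'>0).\tag{1}$$

Below, all sums are finite, $\lambda_i,a_i>0$ and $\sum\lambda_i=\sum\lambda_ia_i=1$. Define

$$G_1(s,x)=\sup\sum\lambda_iG(s/a_i,x).$$

This is the least concave majorant of $G$ as a function of $1/s$. By (1), $G\leqslant G_1\leqslant2G$. Next put

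$$G_2(s,x)=\inf\Big\{\sum\lambda_iG_1(a_is,x_i):\sum\lambda_ix_i=x\Big\}.$$

This is the convex envelope of $G_1$ on $(0,+\infty)\times X$, so it is jointly convex and $G_2\leqslant2G$. The constraints in the infimum do not involve $s$, and each sum is concave in $1/s$. Hence $G_2$ is still concave in $1/s$. By the Cauchy–Schwarz inequality and (1),

$$G(s,x)\leqslant\Big(\sum\lambda_i\|x_i\|_{K_s}\Big)^2\leqslant\sum\lambda_i(1+a_i)\cdot\sum\frac{\lambda_iG(s,x_i)}{1+a_i}\leqslant2\sum\lambda_iG_1(a_is,x_i).$$

Thus $G_2\geqslant G/2$.

Let $G_3(s,x)=\sup_U\inf_{y\in U}G_2(s,y)$, where $U$ runs over the neighbourhoods of $x$. As the limit of an increasing net of functions concave in $1/s$, it is concave in $1/s$. Since $G(s,\cdot)$ is lower semicontinuous, $G/2\leqslant G_3\leqslant2G$.

The function $G_3(s,\cdot)$ is nonnegative, convex, lower semicontinuous and positively homogeneous of degree two. So it is the squared gauge of $L_s=\{x:G_3(s,x)\leqslant1\}$. Finally,

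$$h_{L_s}(\ell)^2=\sup_x\,(2\ell(x)-G_3(s,x))=\sup_x\,(2\ell(x)-G_2(s,x)),$$

and this is concave in $s$ because $G_2$ is jointly convex. ∎

PROPOSITION 3.2. *Let $A,B\in C^2(R)$ have derivatives $a,b$ with $0\leqslant a\leqslant b\leqslant1$. Suppose that for every $w\in[0,1]$, with $m=(1-w)a+wb$,*

$$|(1-w)a'+wb'|+2w(1-w)(b-a)^2\leqslant m(1-m).\tag{2}$$

*Let $C_t\ni0$ be closed convex sets such that*

$$e^{A(t')-A(t)}C_t\subset C_{t'}\subset e^{B(t')-B(t)}C_t\qquad(t<t').\tag{3}$$

*Then some doubly convex $f$ satisfies $2^{-1/2}C_t\subset S_{e^t}(f)\subset2^{1/2}C_t$ for all $t$.*

PROOF: Put $\sigma=e^{2(B-A)}$ and

$$K_s=\bigcap_t\max\big(1,\sqrt{s/\sigma(t)}\big)\,e^{-A(t)}C_t .$$

These sets satisfy the hypothesis of Lemma 3.1, and (3) gives $K_{\sigma(t)}=e^{-A(t)}C_t$. Take $L_s$ from the lemma and set $M_c=e^{A(t)}L_{\sigma(t)}$, where $c=e^t$. The required inclusions hold for $M_c$, so it remains to check the conditions of Proposition 2.2(iii).

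Unless identically infinite, $h_{M_c}(\ell)$ and $c\|x\|_{M_c}$ are infima of functions of the respective forms

$$\big(ue^{2A}+ve^{2B}\big)^{1/2}\quad\text{and}\quad\big(ue^{2(t-A)}+ve^{2(t-B)}\big)^{1/2},\qquad u,v\geqslant0.$$

We show that these are concave in $c$; we may assume $u+v>0$. A function $e^{k(t)}$ is concave in $c=e^t$ exactly when $k''\leqslant k'(1-k')$. For the first form, put $w=ve^{2B}/(ue^{2A}+ve^{2B})$. Then

$$k'=m,\qquad k''=(1-w)a'+wb'+2w(1-w)(b-a)^2,$$

and (2) applies. The second form arises on replacing $a,b$ by $1-a,1-b$, which leaves (2) unchanged. ∎

For $0\leqslant\alpha\leqslant\beta\leqslant1$ we introduce the angle

$$\theta(\alpha,\beta)=\arcsin\sqrt\beta-\arcsin\sqrt\alpha .$$

LEMMA 3.3. *The number $\sin^2\theta(\alpha,\beta)$ is the least $\nu\geqslant0$ such that, with $m=(1-w)\alpha+w\beta$,*

$$w(1-w)(\beta-\alpha)^2\leqslant\nu\,m(1-m)\qquad(0\leqslant w\leqslant1).\tag{4}$$

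*For fixed $\nu$, the pairs $(\alpha,\beta)$ satisfying (4) form a closed convex set.*

PROOF: Put $U=\sqrt{\beta(1-\alpha)}$ and $V=\sqrt{\alpha(1-\beta)}$. Then $\sin\theta=U-V$, $\beta-\alpha=U^2-V^2$, and

$$m(1-m)=w(1-w)(U+V)^2+\Big((1-w)\sqrt{\alpha(1-\alpha)}-w\sqrt{\beta(1-\beta)}\Big)^2 .$$

The last square, divided by $w(1-w)$, has infimum zero on $(0,1)$. This proves the first assertion. The second holds because the left side of (4) is convex in $(\alpha,\beta)$ and the right side is concave. ∎

**4.** The obstruction comes from the value of a maximisation problem in the plane. Let $f\in Q(R^2)$ be doubly convex, and suppose that the sets $M_t=S_{e^t}(f)$ are compact with $0$ in the interior. For $0<v<1$ put

$$\Phi(t,v)=\max\{(1-v)\log x_1+v\log x_2:\ x\in M_t,\ x_1,x_2>0\}.$$

Since $M_t\subset M_{t+\tau}\subset e^\tau M_t$ for $\tau>0$, the function $\Phi$ is nondecreasing and $1$-Lipschitz in $t$. We also put

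$$D(v,w)=(1-v)\log\frac{1-v}{1-w}+v\log\frac vw,\qquad J(w,\delta)=D(w+\delta,w)+D(w-\delta,w).$$

PROPOSITION 4.1. *Fix $t_0\in R$ and $N>0$, and let $\mu(v)=(\Phi(t_0+N,v)-\Phi(t_0,v))/N$. If $\tau>0$ and $0<w-\delta<w+\delta<1$, then*

$$2\tau\big(\mu(w+\delta)-\mu(w-\delta)\big)\leqslant4\mu(w)(1-\mu(w))(\cosh\tau-1)+J(w,\delta)+\frac{2\tau^2}N.\tag{5}$$

PROOF: Fix $t$ and let $x$ attain $\Phi(t,w)$. The gradient of the objective at $x$ is

$$\ell(y)=(1-w)\frac{y_1}{x_1}+w\frac{y_2}{x_2}.$$

By optimality, $\ell\leqslant\ell(x)=1$ on $M_t$. So Lemma 2.3 applies and gives a number $m=m(t)$.

Write $\Lambda(v)=(1-v)\log x_1+v\log x_2$. For $y_1,y_2>0$, concavity of the logarithm gives

$$(1-v)\log y_1+v\log y_2\leqslant\Lambda(v)+\log\ell(y)+D(v,w).$$

We use this for an upper bound on $\Phi(t+s,v)$, and the point $x/\|x\|_{M_{t+s}}$ for a lower bound. For all real $s$ we obtain

$$-\log(1-m+me^{-s})\leqslant\Phi(t+s,v)-\Lambda(v)\leqslant\log(1-m+me^{s})+D(v,w).\tag{6}$$

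Taking $v=w$ shows that $\partial_t\Phi(t,w)=m(t)$. Hence the mean of $m$ over $[t_0,t_0+N]$ is $\mu(w)$.

Let $\Psi(t)=\Phi(t,w+\delta)-\Phi(t,w-\delta)$. Apply the upper bound in (6) at $(s,v)=(\pm\tau,w\pm\delta)$ and the lower bound at $(\pm\tau,w\mp\delta)$. The terms $\Lambda$ cancel. Since

$$(1-m+me^\tau)(1-m+me^{-\tau})=1+2m(1-m)(\cosh\tau-1),$$

we get

$$\Psi(t+\tau)-\Psi(t-\tau)\leqslant4m(1-m)(\cosh\tau-1)+J(w,\delta).$$

Now average over $t\in[t_0,t_0+N]$. By Jensen's inequality, the mean of $m(1-m)$ is at most $\mu(w)(1-\mu(w))$. The function $\Psi$ is $1$-Lipschitz, so the integral of the left side is

$$\int_{-\tau}^{\tau}\big(\Psi(t_0+N+s)-\Psi(t_0+s)\big)\,ds\geqslant2\tau\big(\Psi(t_0+N)-\Psi(t_0)\big)-2\tau^2 .$$

This gives (5). ∎

**5.** Let $q\in Q(X)$ be convex and write $K_t=S_{e^t}(q)$. Then $K_t\subset K_{t+N}\subset e^NK_t$ for $N>0$. In particular, the set $\Omega=\{x:0<\|x\|_{K_t}<+\infty\}$ does not depend on $t$.

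DEFINITION 5.1: Let $\alpha(t,N)$ and $\beta(t,N)$ be the infimum and supremum over $x\in\Omega$ of

$$\frac1N\log\frac{\|x\|_{K_t}}{\|x\|_{K_{t+N}}},\tag{7}$$

both being zero if $\Omega$ is empty. The **growth angle** of $q$ is

$$\Theta(q)=\inf_{N>0}\ \sup_{t\in R}\ \theta\big(\alpha(t,N),\beta(t,N)\big).$$

Thus $0\leqslant\alpha\leqslant\beta\leqslant1$ and $e^{\alpha N}K_t\subset K_{t+N}\subset e^{\beta N}K_t$. The growth angle compares the slowest and the fastest expansion of the level sets over long ranges of levels.

THEOREM 5.2. *Let $q\in Q(X)$ be convex.*

*(i) If $\Theta(q)<\pi/4$, then $q$ is equivalent to a doubly convex function.*

*(ii) If $q$ is even and $\Theta(q)>\pi/4$, then $q$ is not equivalent to any doubly convex function.*

PROOF: (i) Choose $N$ and $\nu<1/2$ such that all the pairs $(\alpha(t,N),\beta(t,N))$ satisfy (4). Define step functions $a_0,b_0$ equal to $\alpha(jN,N)$ and $\beta(jN,N)$ on $[jN,(j+1)N)$, for integers $j$. Let $A_0,B_0$ be their primitives.

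Put $\varepsilon=1/2-\nu$ and $\kappa(t)=(\varepsilon/2)e^{-\varepsilon|t|}$, and define $A=A_0*\kappa$, $B=B_0*\kappa$. These functions are of class $C^2$ and differ from $A_0,B_0$ by at most $1/\varepsilon$. Their derivatives $a=a_0*\kappa$ and $b=b_0*\kappa$ satisfy (4), by the convexity in Lemma 3.3.

For fixed $w$, the function $m=(1-w)a+wb$ is the convolution of $\kappa$ with a function taking values in $[0,1]$. Since $|\kappa'|=\varepsilon\kappa$ almost everywhere,

$$|m'|\leqslant\varepsilon\min(m,1-m)\leqslant2\varepsilon\,m(1-m).$$

As $2\varepsilon+2\nu=1$, condition (2) holds.

It remains to obtain (3). Let $t<t'$. On each complete interval $[jN,(j+1)N]$ contained in $[t,t']$, use the definitions of $\alpha$ and $\beta$. On the remaining pieces, of total length at most $2N$, use $K_s\subset K_{s'}\subset e^{s'-s}K_s$. With $\Gamma=2N+2/\varepsilon$ we find

$$e^{A(t')-A(t)-\Gamma}K_t\subset K_{t'}\subset e^{B(t')-B(t)+\Gamma}K_t .$$

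Put $E(s,t)=\max\{A(t)-A(s),\,B(t)-B(s)\}$. The last inclusions say that $K_t\subset e^{E(s,t)+\Gamma}K_s$ for all $s,t$. Therefore the sets

$$C_t=\bigcap_se^{E(s,t)}K_s$$

satisfy $e^{-\Gamma}K_t\subset C_t\subset K_t$. Since $E(s,t')\leqslant E(s,t)+E(t,t')$, we have $C_{t'}\subset e^{E(t,t')}C_t$ for all $t,t'$, which is (3). Proposition 3.2 now gives the required function.

(ii) Suppose that $q$ is even and $\lambda$-equivalent to a doubly convex $f$. We prove that $\Theta(q)\leqslant\pi/4$. Choose $N_j\to\infty$ and $t_j$ such that $\alpha_j=\alpha(t_j,N_j)$ and $\beta_j=\beta(t_j,N_j)$ converge to limits $\alpha,\beta$ with $\theta(\alpha,\beta)\geqslant\Theta(q)$. We may assume that $\alpha<\beta$.

For large $j$, choose $x,y\in\Omega$ at which (7) is within $1/N_j$ of $\alpha_j$ and $\beta_j$ respectively. These two values of (7) are different. Since $q$ is even, the gauges of the sets $K_t$ are seminorms on the span $Y$ of $x$ and $y$, and they have a common kernel. If $y$ differed from a multiple of $x$ by an element of this kernel, then (7) would have the same value at $x$ and $y$. Hence $Y$ is a plane and the gauges are norms on it. In particular, Proposition 4.1 applies to $f|_Y$ in any linear coordinates.

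By John's theorem [5], a symmetric plane convex body lies between a centred ellipse and $\sqrt2$ times that ellipse. Take such ellipses for $K_{t_j}\cap Y$ and $K_{t_j+N_j}\cap Y$. Choose coordinates in which the first is the unit disc and the second is its image under

$$\operatorname{diag}\big(e^{\hat\alpha N_j},e^{\hat\beta N_j}\big),\qquad\hat\alpha\leqslant\hat\beta .$$

Comparing the extreme ratios of the norms gives $\hat\alpha=\alpha_j+O(1/N_j)$ and $\hat\beta=\beta_j+O(1/N_j)$.

Replacing the two level sets of $f|_Y$ by these ellipses changes $\Phi$ by at most $\log(\sqrt2\lambda)$. The diagonal map adds $N_j((1-v)\hat\alpha+v\hat\beta)$ to $\Phi$. So, uniformly in $v$,

$$\mu(v)=(1-v)\alpha_j+v\beta_j+O(1/N_j).$$

Let $j\to\infty$ in (5). With $m=(1-w)\alpha+w\beta$ we get

$$4\tau\delta(\beta-\alpha)\leqslant4m(1-m)(\cosh\tau-1)+J(w,\delta).$$

Put $\delta=2w(1-w)(\beta-\alpha)\tau$, divide by $\tau^2$ and let $\tau\to0$. Since $J(w,\delta)=\delta^2/(w(1-w))+O(\delta^4)$ for fixed $w$, the result is

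$$2w(1-w)(\beta-\alpha)^2\leqslant m(1-m).$$

By Lemma 3.3, $\theta(\alpha,\beta)\leqslant\pi/4$. ∎

Under uniform growth bounds we can include the critical angle and obtain an absolute constant. We interpret $|x_1|^\infty$ as $0$ for $|x_1|\leqslant1$ and $+\infty$ otherwise.

THEOREM 5.3. *Let $1\leqslant p<+\infty$ and $p\leqslant r\leqslant+\infty$. The following statements are equivalent.*

*(i) $\arcsin p^{-1/2}-\arcsin r^{-1/2}\leqslant\pi/4$.*

*(ii) For every $X$, each $q\in Q(X)$ satisfying*

$$\gamma^pq(x)\leqslant q(\gamma x)\leqslant\gamma^rq(x)\qquad(x\in X,\ \gamma>1)$$

*is $\sqrt2$-equivalent to a doubly convex function. (The upper bound is omitted if $r=+\infty$.)*

*(iii) The function $\max(|x_1|^r,|x_2|^p)$ on $R^2$ is equivalent to a doubly convex function.*

PROOF: Assume (i), and put $A(t)=t/r$, $B(t)=t/p$. Condition (2) holds by Lemma 3.3. The growth bounds give (3) for $C_t=S_{e^t}(q)$. So (ii) follows from Proposition 3.2.

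The function in (iii) satisfies the growth bounds, so (ii) implies (iii). It is even and convex, with $\alpha(t,N)=1/r$ and $\beta(t,N)=1/p$ for all $t$ and $N$. Hence (iii) implies (i) by Theorem 5.2(ii). ∎

Since $2\theta(\alpha,\beta)=\arcsin(2\beta-1)+\arcsin(1-2\alpha)$, condition (i) can also be written as

$$(2/p-1)_+^2+(1-2/r)_+^2\leqslant1 .$$

COROLLARY 5.4. *If $q\in Q(X)$ is convex, then $q^2$ is $\sqrt2$-equivalent to a doubly convex function. For $1\leqslant s<2$ there is a convex $q\in Q(R^2)$ such that $q^s$ is not equivalent to any doubly convex function.*

PROOF: The function $q^2$ satisfies the growth bounds with $p=2$, $r=+\infty$. For the second assertion take $q=\max(|x_1|^\infty,|x_2|)$ and use Theorem 5.3 with $p=s$, $r=+\infty$. ∎

Let us apply this to the problems of [9]. Given convex $f,g\in Q(X)$, take doubly convex $\tilde f,\tilde g$ that are $\sqrt2$-equivalent to $f^2,g^2$. Definition 2.1 gives, for all $c>0$,

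$$\sup_{g(x)<c}f(x/2)\leqslant\Big(\sup_{\tilde g(x)<c^2}\tilde f(x)\Big)^{1/2}\leqslant\sup_{g(x)<c}f(2x).$$

So one pair of functions approximates the whole family of primal problems, and all four functions occurring in the new problems and their duals are convex.

Two examples show the limits of Theorem 5.2. First, evenness cannot be omitted from (ii). The function on $R$ with level sets $[-1,c]$ is doubly convex by Proposition 2.2, yet its growth angle is $\pi/2$.

Second, both answers occur for even functions with $\Theta=\pi/4$. The function $\max(|x_1|^\infty,x_2^2)$ has this angle and is covered by Theorem 5.3. For the opposite case, define $\rho$ by

$$\log\rho(e^t)=t/2+t^{3/4}\qquad(t\geqslant6),$$

and extend it to $(0,e^6)$ by its tangent line. Then $\rho$ is positive and concave. Let $q$ be the convex function with level sets $[-1,1]\times[-\rho(c),\rho(c)]$. Here $\alpha=0$, and $\sup_t\beta(t,N)$ is at least $1/2$ and tends to $1/2$ as $N\to\infty$. So $\Theta(q)=\pi/4$.

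Suppose that $q$ were equivalent to a doubly convex function. For that function and $t_0=N$ we would have

$$\mu(v)=v\beta+O(1/N),\qquad\beta=\tfrac12+(2^{3/4}-1)N^{-1/4}.$$

In (5) take $\tau=N^{-1/5}$, $w=\tau^2$ and $\delta=\tau^3$. Then $J(w,\delta)=\delta^2/(w(1-w))+O(\delta^4/w^3)=\tau^4+O(\tau^6)$, and (5) becomes

$$4\beta\tau^4\leqslant2\beta\tau^4+\tau^4+O(\tau^6).$$

Thus $2\beta-1=O(N^{-2/5})$, which is false.

We close with the geometry behind the threshold. Lemma 2.3 ties the rate of expansion of a boundary point to that of each hyperplane supporting the level set there. Polytopes can therefore only dilate, and a change of shape requires a curved boundary. The computation in Proposition 3.2 shows that the ellipses

$$c^{-2/r}x_1^2+c^{-2/p}x_2^2\leqslant1$$

are the level sets of a doubly convex function when $\theta(1/r,1/p)\leqslant\pi/4$. Theorem 5.3 shows that, beyond this angle, no family of convex sets within a bounded factor of these ellipses has that property.
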